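# Matching covering number bounds for Legendre and Jacobi kernel Hilbert spaces with nonincreasing eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P_l$ be the Legendre polynomials on $[0,1]$, and let $K(x,y)=\sum_l a_lP_l(x)P_l(y)$ with $a_l\ge0$ and $\sum_l a_l<\infty$. Suppose that the eigenvalues $\lambda_l=a_l/(2l+1)$ are nonincreasing. We prove that, for every $\varepsilon>0$, the $\varepsilon$-covering number in the uniform norm of the unit ball of the reproducing kernel Hilbert space lies between $\prod_l\max\{1,c\rho_l/\varepsilon\}$ and $\prod_l\max\{1,C\rho_l/\varepsilon\}$. Here $c,C$ are absolute constants and

$$\rho_l^2=\lambda_l+\frac1{(l+1)^2}\sum_{j>l}a_j .$$

We prove a corresponding formula for Jacobi kernels with nonincreasing eigenvalues whose larger parameter exceeds $-1/2$. For Legendre kernels with arbitrary nonnegative summable coefficients, we show that the logarithm of the covering number is $O(1/\varepsilon)$.

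*Keywords:* Mercer kernel Hilbert spaces; Covering number; Legendre polynomials; Jacobi polynomials; Small ball probabilities

## 1. Introduction

A Mercer kernel on $[0,1]$ is a continuous, symmetric, positive semidefinite function $K$ on $[0,1]^2$. Its reproducing kernel Hilbert space $\mathcal H_K$ has a compact embedding $I_K$ into $C[0,1]$; see [2]. Let $B_R$ be the ball of radius $R$ in $\mathcal H_K$. The covering number $\mathcal N(\overline{I_K(B_R)},\eta)$ is the least number of closed balls of radius $\eta$ in $C[0,1]$ that cover $B_R$. It depends on $R$ and $\eta$ only through $\varepsilon=\eta/R$, and we denote it by $\mathcal N_K(\varepsilon)$.

These numbers control the sample error of kernel learning methods. Zhou [16,17] estimated them through Gram matrices. Sheng, Wang and Li [10] applied his approach to Legendre kernels and stated three estimates for $\ln\mathcal N_K(\varepsilon)$:

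- a lower bound of order $\varepsilon^{-2/\alpha}$ for decreasing eigenvalues of order $l^{-\alpha}$;
- an upper bound of order $\varepsilon^{-2/s}$ when $\sum l^{4s}a_l<\infty$ for an integer $s\ge1$;
- an upper bound of order $\varepsilon^{-1}\ln(1/\varepsilon)$ when $a_l=(1+l)^{-\alpha}$ with $\alpha>2$.

For coefficients of power type, $\mathcal H_K$ is a weighted Sobolev space of non-limiting smoothness, and the correct order is now known. See Wang and Wang [15] for Jacobi weights and Haroske and Skrzypczak [5] for Muckenhoupt weights. Limiting cases for other weighted spaces, and related summation operators, are studied in [8,14]. Gaussian kernels are treated in [7], zonal kernels on two-point homogeneous spaces in [3], and ellipsoids with exponentially decaying axes in [1]. Takhanov [13] gave non-asymptotic bounds for general kernels. His lower bound in the uniform norm is a volume bound in terms of the eigenvalues, which Corollary 4.1 shows is not always of the right order for our kernels.

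In the $L^2$ norm, the theorem of Gordon, König and Schütt [4] on diagonal operators determines the covering number for every nonincreasing eigenvalue sequence, up to an absolute factor in the radius. We prove a result of the same precision in the uniform norm.

Fix $\mu\ge\nu>-1$ with $\mu>-1/2$, and put $\gamma=2\mu+1>0$. Let $w$ be the probability measure on $[0,1]$ proportional to $(1-x)^\mu x^\nu dx$. Let $P_l$ be its orthogonal polynomials, normalized by $P_l(1)=1$. By [12],

$$|P_l(x)|\le1,\qquad h_l:=\|P_l\|_{L^2(w)}^{-2}\asymp(l+1)^\gamma .$$

The Legendre case is $\mu=\nu=0$, where $\gamma=1$ and $h_l=2l+1$. We consider

$$K(x,y)=\sum_{l=0}^\infty a_lP_l(x)P_l(y),\qquad a_l\ge0,\quad\sum_l a_l<\infty. \tag{1}$$

The eigenvalues are $\lambda_l=a_l/h_l$, with orthonormal eigenfunctions $p_l=\sqrt{h_l}P_l$. Writing $\hat f_l=\int fp_l\,dw$, we have $\|f\|_K^2=\sum_l\hat f_l^2/\lambda_l$, where $\hat f_l=0$ is required if $\lambda_l=0$.

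Put $\varphi(t)=t$ for $0\le t\le1$ and $\varphi(t)=t^{1/\gamma}$ for $t\ge1$. With $\Delta_j=\{l:2^j\le l+1<2^{j+1}\}$, define

$$\Phi_k(\delta)=\sum_{j\ge0}\varphi\Big(\frac1\delta\sum_{l\in\Delta_j,\ l\ge k}a_l\Big),$$

$$t_l=\inf\{t>0:\Phi_{l+1}((l+1)t)\le l+1\},\qquad \rho_l=(\lambda_l+t_l)^{1/2}. \tag{2}$$

In the Legendre case $\varphi$ is linear, so $t_l=(l+1)^{-2}\sum_{j>l}a_j$.

Our main result, Theorem 4.1, states that if $(\lambda_l)$ is nonincreasing, then

$$\prod_{l\ge0}\max\Big\{1,\frac{c\rho_l}{\varepsilon}\Big\}\le\mathcal N_K(\varepsilon)\le\prod_{l\ge0}\max\Big\{1,\frac{C\rho_l}{\varepsilon}\Big\}\qquad(\varepsilon>0). \tag{3}$$

The constants depend only on $\mu,\nu$. No rate of decay or doubling condition is assumed. The term $t_l$ comes from the endpoint $x=1$, and it can make the uniform entropy larger in order than the $L^2$ entropy.

Section 2 proves the lower bound. Section 3 proves an upper bound that needs no monotonicity and improves both upper estimates of [10]. Section 4 combines the two and gives examples. We do not claim a matching lower bound for non-monotone eigenvalues.

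Throughout, $c,C$ are positive constants depending only on $\mu,\nu$ and any indicated subscripts. We write $\ln_+x=\ln\max\{1,x\}$, $\|\cdot\|_2$ for the $L^2(w)$ norm, and $|y|$ for the Euclidean norm. We put $\sigma=\min\{\gamma,1/\gamma\}$, and $m$ is the least integer with $m\ge2$ and $2m>\gamma+1$.

## 2. The lower estimate

**Theorem 2.1.** *Let $K$ be given by (1), with $(\lambda_l)$ nonincreasing. For all integers $k\ge1$ and all $\varepsilon>0$,*

$$\mathcal N_K(\varepsilon)\ge\prod_{l<k}\frac{c\rho_l}{\varepsilon}.$$

The proof is a volume comparison that uses functions concentrated near $x=1$ on many scales at once. It requires three lemmas.

**Lemma 2.1.** (a) *For $u\ge1$ and $t\ge0$, we have $u^\sigma\varphi(t)\le\varphi(ut)\le u^{1/\sigma}\varphi(t)$. In particular, $\varphi(s+t)\le C(\varphi(s)+\varphi(t))$.*

(b) *Let $(\alpha_i)$ and $(\beta_j)$ be positive geometric progressions with ratios at least $2$. Let $\kappa>0$ and $\omega_{ij}=\min\{\alpha_i/\beta_j,\beta_j/\alpha_i\}^\kappa$. If $x_i,y_j\ge0$ and $x_i\le\sum_j\omega_{ij}y_j$, then $\sum_i\varphi(x_i)\le C_\kappa\sum_j\varphi(y_j)$.*

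(c) *For every integer $n\ge1$, we have $\sum_j\varphi\big(n^{-1}\sum_{l\in\Delta_j,\,l<n}h_l\big)\le Cn$.*

**Proof.** As a function of $\ln t$, $\ln\varphi(t)$ is piecewise linear with slopes $1$ and $1/\gamma$. This gives (a).

In (b) we have $x_i\le C_\kappa\sup_j\omega_{ij}^{1/2}y_j$. By (a), $\varphi(x_i)\le C_\kappa\sum_j\omega_{ij}^{\sigma/2}\varphi(y_j)$. Now sum over $i$.

In (c), only terms with $2^j\le n$ occur. The $j$th term is at most $\varphi(Cn^\gamma(2^j/n)^{\gamma+1})\le Cn(2^j/n)^\sigma$. □

For $f\in C[0,1]$ write $\tilde f(\theta)=f(\cos^2(\theta/2))$. This identifies algebraic polynomials with cosine polynomials of the same degree. Put $Q=2m+2$ and $M=4Q$.

**Lemma 2.2.** *Let $D\ge4$ be an integer and $\theta_i=2\pi i/D$. There are polynomials $\psi_{D,i}$, $0\le i<D/4$, such that all frequencies of $\tilde\psi_{D,i}$ lie in $(2D,QD)$, $\tilde\psi_{D,i}(\theta_{i'})=\delta_{ii'}$ for $0\le i,i'<D/4$, and*

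$$\Big\|\sum_{i<n}y_i\psi_{D,i}\Big\|_2^2\le Cn^\gamma D^{-\gamma-1}|y|^2\qquad(1\le n\le D/4). \tag{4}$$

**Proof.** The Jackson-type kernel

$$J(\theta)=\Big(\frac{\sin(D\theta/2)}{D\sin(\theta/2)}\Big)^{2m}$$

has degree less than $mD$. It satisfies $J(\theta)\le\min\{1,(\pi/(D|\theta|))^{2m}\}$ on $[-\pi,\pi]$. Also $\sum_{i=0}^{D-1}J(\theta-\theta_i)\le1$, since this sum equals $1$ when the exponent $2m$ is replaced by $2$.

Put $J_0=J$ and $J_i(\theta)=J(\theta-\theta_i)+J(\theta+\theta_i)$ for $i\ge1$. Define

$$\tilde\psi_{D,i}(\theta)=J_i(\theta)\cos((m+2)D\theta).$$

The assertions about frequencies and values follow directly. By the Cauchy–Schwarz inequality, $|\sum y_i\tilde\psi_{D,i}|^2\le\sum y_i^2J_i$.

In the variable $\theta$, the density of $w$ is at most $C\theta^\gamma$ on $[0,3\pi/4]$. On $[3\pi/4,\pi]$ we have $J_i\le CD^{-2m}$. Since $2m>\gamma+1$,

$$\int J_i\,dw\le C\int_{-\pi}^{\pi}J(\theta)(|\theta|+\theta_i)^\gamma d\theta+CD^{-2m}\le C(i+1)^\gamma D^{-\gamma-1}.$$

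This proves (4). □

**Lemma 2.3.** *Let $(\lambda_l)$ be nonincreasing, $k\ge1$, $t>0$, and $\Phi_{Mk}(kt)\ge k$. Then there are $g_0,\dots,g_{k-1}\in\mathcal H_K$ and linear functionals $\Lambda_0,\dots,\Lambda_{k-1}$ on $C[0,1]$ with the following properties. Each $\Lambda_i$ has norm at most $6$ and vanishes on polynomials of degree less than $k$. Moreover,*

$$\Lambda_ig_{i'}=\delta_{ii'},\qquad\Big\|\sum_iy_ig_i\Big\|_K^2\le\frac{C|y|^2}{kt}.$$

**Proof.** For $j\ge0$ put

$$D_j=4kQ^j,\qquad b_j=\lambda_{D_{j+1}}-\lambda_{D_{j+2}},\qquad z_j=b_jD_j^{\gamma+1}.$$

By monotonicity, $\sum_{j:D_{j+1}\ge l}b_j\le\lambda_l$ for every $l$. Let $g=\sum_jg^{(j)}$ be a finite sum over indices with $b_j>0$, where $\deg g^{(j)}\le D_{j+1}$. The Cauchy–Schwarz inequality, applied to each coefficient $\hat g_l$, gives

$$\|g\|_K^2\le\sum_j\|g^{(j)}\|_2^2/b_j. \tag{5}$$

For $l\ge D_1=Mk$ we also have $\lambda_l\le\sum_{j:D_{j+2}>l}b_j$. Hence

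$$\sum_{l\in\Delta_i,\ l\ge Mk}a_l\le C\sum_{j:\,D_{j+2}\ge2^i}(2^i/D_{j+2})^{\gamma+1}z_j .$$

Lemma 2.1(a),(b) gives $\sum_j\varphi(z_j/(kt))\ge ck$. By Lemma 2.1(a), taking $\delta$ to be a sufficiently small constant multiple of $kt$ gives

$$\sum_j\varphi(z_j/\delta)\ge4k. \tag{6}$$

Let $V_D$ be the trigonometric de la Vallée Poussin operator. It has norm at most $3$ on continuous functions, preserves frequencies at most $D$, and annihilates frequencies at least $2D$. For $j\le j'$ put $W_{j,j'}=V_{D_{j'+1}}-V_{D_j}$. This operator has norm at most $6$ and annihilates frequencies below $k$. It preserves $\tilde\psi_{D_r,i}$ if $j\le r\le j'$ and annihilates it otherwise.

By (6), at least one of the following two cases holds.

*Case 1: $\sum_{z_j\ge\delta}(z_j/\delta)^{1/\gamma}\ge2k$.* Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, there are integers $0\le n_j\le(z_j/\delta)^{1/\gamma}$ with $\sum n_j=k$. Note that $n_j\le k\le D_j/4$. Take the $k$ functions $\psi_{D_j,i}$ with $i<n_j$, and the functionals

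$$f\mapsto(W_{j,j}\tilde f)(2\pi i/D_j).$$

They are biorthogonal. By (4) and (5),

$$\Big\|\sum_{j,i}y_{j,i}\psi_{D_j,i}\Big\|_K^2\le C\sum_{j:\,n_j>0}\frac{n_j^\gamma}{z_j}\sum_iy_{j,i}^2\le\frac{C|y|^2}{\delta}.$$

*Case 2: $\sum_{z_j<\delta}z_j\ge2k\delta$.* Go through the indices with $0<z_j<\delta$ in increasing order, closing a group as soon as its sum reaches $\delta$. Each group $G$ has $z_G:=\sum_{j\in G}z_j\in[\delta,2\delta)$, so we can form $k$ finite groups. For each of them put

$$g_G=\sum_{j\in G}\frac{z_j}{z_G}\psi_{D_j,0},\qquad\Lambda_Gf=(W_{\min G,\max G}\tilde f)(0).$$

These are biorthogonal, because the intervals $[\min G,\max G]$ are disjoint. By (4) and (5),

$$\Big\|\sum_Gy_Gg_G\Big\|_K^2\le C\sum_Gy_G^2\sum_{j\in G}\frac{z_j}{z_G^2}\le\frac{C|y|^2}{\delta}.\qquad\square$$

**Proof of Theorem 2.1.** We may assume $\lambda_{k-1}>0$, since otherwise $\rho_{k-1}=0$. If $a_l=0$ for all $l\ge Mk$, put $t=0$. Otherwise, by Lemma 2.1(a), there is a unique $t>0$ with $\Phi_{Mk}(kt)=k$. Put $v_l=\max\{\lambda_l,t\}$.

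Fix $l<k$. In each block sum of $\Phi_{l+1}$, separate the indices below $Mk$ from the others. For $l<j<Mk$ we have $a_j\le v_lh_j$. Lemma 2.1(a),(c) therefore gives $\Phi_{l+1}(kv_l)\le C_0k$ for a constant $C_0\ge1$.

With $u=C_0k/(l+1)$, it follows that $\Phi_{l+1}(u^{1/\sigma}kv_l)\le l+1$. Thus $t_l\le u^{1+1/\sigma}v_l$, and $\rho_l^2\le2u^{1+1/\sigma}v_l$. Since $k^k/k!\le e^k$,

$$\prod_{l<k}\rho_l\le C^k\prod_{l<k}\sqrt{v_l}. \tag{7}$$

Let $n$ be the number of $l<k$ with $\lambda_l\ge t$. For $l<n$ put $f_l=\sqrt{\lambda_l}\,p_l$ and $\Gamma_lf=\hat f_l$. If $n<k$, then $t>0$ and Lemma 2.3 applies. For $n\le l<k$ we then put

$$f_l=c\sqrt{kt}\,g_l,\qquad\Gamma_l=\Lambda_l/(6\sqrt k).$$

For small enough $c$, the map $E:\mathbb R^k\to\mathcal H_K$, $Ey=\sum y_lf_l$, has norm at most $\sqrt2$. By Bessel's inequality, the map $\Gamma=(\Gamma_l):C[0,1]\to\mathbb R^k$ also has norm at most $\sqrt2$.

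The matrix $\Gamma E$ is block triangular, because $\Gamma_if_l=0$ for $l<n\le i$. Its diagonal blocks are $\operatorname{diag}(\sqrt{\lambda_l})_{l<n}$ and $c\sqrt t/6$ times the identity.

An $\varepsilon$-covering of $B_1$ yields a covering of the ellipsoid $\{\Gamma Ey:|y|\le1\}$ by Euclidean balls of radius $2\varepsilon$. Comparing volumes,

$$\mathcal N_K(\varepsilon)\ge\frac{|\det\Gamma E|}{(2\varepsilon)^k}\ge\prod_{l<k}\frac{c\sqrt{v_l}}{\varepsilon}.$$

Together with (7), this proves the theorem. □

## 3. Mercer kernels with arbitrary coefficients

No monotonicity is assumed in this section.

**Theorem 3.1.** *For every kernel (1), every integer $k\ge1$ and every $\varepsilon>0$,*

$$\ln\mathcal N_K(\varepsilon)\le\sum_{l<k}\ln_+\frac{\sqrt{\lambda_l}}{\varepsilon}+C\big(k+\Phi_k(k\varepsilon^2)\big).$$

**Corollary 3.1.** *In the Legendre case, let $r\ge0$ and $A_r=\sum_l(l+1)^ra_l<\infty$. Then for all $R,\eta>0$,*

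$$\ln\mathcal N\big(\overline{I_K(B_R)},\eta\big)\le C_r\big(\sqrt{A_r}\,R/\eta\big)^{2/(r+2)} .$$

For $r=4s$ this replaces the exponent $2/s$ of [10, Theorem 3.1] by $1/(2s+1)$. For $r=0$ it removes the logarithm from [10, Theorem 4.1] and extends that bound to all nonnegative summable coefficients. The exponent $2/(r+2)$ cannot be lowered, by Corollary 4.1(a) with $\alpha\downarrow r+1$.

We derive Theorem 3.1 from a small ball estimate for the Gaussian process with covariance $K$. For $0\le z\le1$, let $x(z)$ be either $\cos^2(\pi z/4)$ or $\sin^2(\pi z/4)$. These functions parametrize the two halves of $[0,1]$. Put $u_l(z)=P_l(x(z))$.

**Lemma 3.1.** *For $l\in\Delta_j$, $0\le r\le m$ and $0\le z\le1$,*

$$|u_l^{(r)}(z)|\le C2^{jr}(1+2^jz)^{-\gamma/2}.$$

**Proof.** By [12, Theorem 7.32.2], the standard Jacobi polynomials satisfy

$$|P_n^{(\alpha,\beta)}(\cos\theta)|\le C_{\alpha,\beta}(n+1)^\alpha(1+(n+1)\theta)^{-\alpha-1/2}\qquad(0\le\theta\le\pi/2).$$

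Also $(P_n^{(\alpha,\beta)})'=\frac12(n+\alpha+\beta+1)P_{n-1}^{(\alpha+1,\beta+1)}$ and $P_l^{(\mu,\nu)}(1)\asymp(l+1)^\mu$. For the first choice of $x(z)$, these facts give

$$\Big|\frac{d^iP_l}{dx^i}(x(z))\Big|\le C2^{2ji}(1+2^jz)^{-\gamma/2-i}\qquad(0\le i\le m).$$

For the second choice, interchanging $\mu$ and $\nu$ gives the same bound multiplied by $(2^{-j}+z)^{\mu-\nu}\le C$.

By the chain rule, $u_l^{(r)}$ is a sum of such derivatives with $i\le r$. Each is multiplied by $i$ derivatives of $x(z)$ of total order $r$. At least $2i-r$ of these factors equal $x'(z)=O(z)$. If $2i\le r$, the required bound is immediate. Otherwise the term is at most

$$C2^{jr}(2^jz)^{2i-r}(1+2^jz)^{-\gamma/2-i},$$

and the bound follows from $2i-r\le i$. □

**Lemma 3.2.** *Suppose that only finitely many $a_l$ are nonzero. Let $X=\sum_l\xi_l\sqrt{a_l}P_l$, where the $\xi_l$ are independent standard normal variables. For every $\delta>0$,*

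$$\mathbb P\big(\|X\|_\infty\le C\sqrt\delta\big)\ge\exp\big(-C(1+\Phi_0(\delta))\big).$$

**Proof.** We constrain the coefficients of a Schauder-type expansion, a familiar method for small ball estimates (see [11]). The contribution of the endpoint is treated separately, as a random walk.

We use Royen's theorem [9]: under a centred Gaussian measure, the measure of an intersection of closed symmetric convex sets is at least the product of their measures. In particular, it suffices to treat each half of $[0,1]$ separately. So let $Y=\sum_l\xi_l\sqrt{a_l}u_l$. We may assume $K\ne0$.

*Step 1: the expansion.* Put

$$s_j=\sum_{l\in\Delta_j}a_l,\qquad\tau_n=\sum_js_j2^{-\sigma|j-n|/2},\qquad S_n=\sum_{j\le n}\sum_{l\in\Delta_j}\xi_l\sqrt{a_l}\,u_l(0).$$

By Lemma 2.1(b),

$$\sum_n\varphi(\tau_n/\delta)\le C\Phi_0(\delta). \tag{8}$$

For $n\ge1$ and $1\le i<2^n$, let $L_{n,i}$ be Lagrange interpolation at $m$ equally spaced nodes of $I_{n,i}=[i2^{-n},(i+1)2^{-n}]$, endpoints included. On $I_{n,i}$ define the random polynomials

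$$E_{n,1}=L_{n,1}Y-S_n,\qquad E_{n,i}=L_{n,i}Y-L_{n-1,\lfloor i/2\rfloor}Y\quad(i\ge2).$$

For $0<z<1$ let $i_n=\lfloor2^nz\rfloor$, and let $n_0$ be the index with $i_{n_0}=1$. Since $Y$ is continuous, telescoping gives

$$Y(z)=S_{n_0}+\sum_{n\ge n_0}E_{n,i_n}(z). \tag{9}$$

We claim that

$$\operatorname{Var}E_{n,i}(z)\le C\tau_ni^{-\gamma}\qquad(z\in I_{n,i}). \tag{10}$$

Consider the coefficient of $\xi_l\sqrt{a_l}$ in $E_{n,i}(z)$, where $l\in\Delta_j$.

If $i=1$ and $j\le n$, this coefficient is $L_{n,1}(u_l-u_l(0))(z)=O(2^{j-n})$ by Lemma 3.1. If $i=1$ and $j>n$, it is $L_{n,1}u_l(z)=O(2^{-(j-n)\gamma/2})$.

For $i\ge2$, recall that the interpolation error of a function $u$ on an interval $I$ is at most $C\min\{\sup_I|u|,\ |I|^m\sup_I|u^{(m)}|\}$. Both intervals involved lie to the right of $i2^{-n-1}$. By Lemma 3.1, the square of the coefficient is at most

$$C\min\{1,2^{2m(j-n)}\}(i2^{j-n})^{-\gamma}.$$

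Since $2m-\gamma>1$ and $\sigma\le\min\{1,\gamma\}$, the square is in all cases at most $Ci^{-\gamma}2^{-\sigma|j-n|/2}$. This proves (10).

*Step 2: the polynomials $E_{n,i}$.* Put $r_n=\max\{1,(\tau_n/\delta)^{1/\gamma}\}$. Let $\Omega_1$ be the event that, for all $n,i$ and at all nodes of $I_{n,i}$,

$$|E_{n,i}|\le\sqrt\delta\,\min\{i/r_n,\ r_n/i\}^{\gamma/4}. \tag{11}$$

On $\Omega_1$ the same bound, multiplied by $C$, holds throughout $I_{n,i}$.

We have $\tau_{n+1}\le2^{\sigma/2}\tau_n$, so $r_{n+1}\le\sqrt2\,r_n$. Since $i_{n+1}\ge2i_n$, the ratio $i_n/r_n$ grows by a factor of at least $\sqrt2$ at each step. Hence on $\Omega_1$ the series in (9) is bounded in absolute value by $C\sqrt\delta$.

Let $H(u)=-\ln\mathbb P(|\xi_0|\le u)$. For each $B>0$ we have $H(u)\le C_Bu^{-B}$ for all $u>0$. By Royen's theorem, $-\ln\mathbb P(\Omega_1)$ is at most the sum of the negative logarithms of the probabilities of the individual constraints (11). We bound the contribution of level $n$ using (10).

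If $\tau_n\ge\delta$, then $\tau_n=\delta r_n^\gamma$, and the contribution is at most

$$m\sum_{i\le r_n}H\big(c(i/r_n)^{3\gamma/4}\big)+m\sum_{i>r_n}H\big(c(i/r_n)^{\gamma/4}\big)\le C\sum_{i\le r_n}\Big(\frac{r_n}i\Big)^{1/2}+C\sum_{i>r_n}\Big(\frac{r_n}i\Big)^2\le Cr_n .$$

If $\tau_n<\delta$, then $r_n=1$. Taking $B=\max\{2,8/\gamma\}$, the contribution is at most

$$m\sum_{i\ge1}H\big(c(\delta/\tau_n)^{1/2}i^{\gamma/4}\big)\le C\tau_n/\delta .$$

In both cases it is at most $C\varphi(\tau_n/\delta)$. By (8), $\mathbb P(\Omega_1)\ge e^{-C\Phi_0(\delta)}$.

*Step 3: the random walk.* Let $\Omega_2=\{\sup_n|S_n|\le3\sqrt\delta\}$. The walk $S_n$ has independent centred Gaussian increments, and the $j$th increment has variance at most $s_j$.

Divide the finitely many relevant indices greedily into consecutive groups. Each group is either a single index with $s_j>\delta$, or a maximal run with $\sum s_j\le\delta$. Two adjacent groups together have $\sum s_j>\delta$, and hence $\sum\varphi(s_j/\delta)\ge1$. So there are at most $1+2\Phi_0(\delta)$ groups.

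Suppose that the walk enters a group at a point of $[0,\sqrt\delta]$; the case of $[-\sqrt\delta,0]$ is symmetric. Require that the total increment over the group lie in $[-\sqrt\delta,0]$, and that all partial increments have absolute value at most $2\sqrt\delta$. Then the walk stays in $[-3\sqrt\delta,3\sqrt\delta]$ and ends the group in $[-\sqrt\delta,\sqrt\delta]$.

For a single index with $s_j>\delta$, this requirement has probability at least $c(\delta/s_j)^{1/2}\ge e^{-C\varphi(s_j/\delta)}$. For a run, symmetry and Kolmogorov's maximal inequality give probability at least

$$\tfrac12\big(\mathbb P(|\xi_0|\le1)-\tfrac14\big)>\tfrac15 .$$

By the Markov property, $\mathbb P(\Omega_2)\ge e^{-C(1+\Phi_0(\delta))}$.

On $\Omega_1\cap\Omega_2$, formula (9) and continuity give $\|Y\|_\infty\le C\sqrt\delta$. Both events are closed, symmetric and convex in $(\xi_l)$, so Royen's theorem completes the proof. □

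**Lemma 3.3.** *For every kernel (1) and all $\varepsilon,\delta>0$,*

$$\ln\mathcal N_K(\varepsilon)\le C\big(1+\delta\varepsilon^{-2}+\Phi_0(\delta)\big).$$

**Proof.** We use the argument of Kuelbs and Li [6]. First suppose that only finitely many $a_l$ are nonzero, and let $r=C\sqrt\delta$ be the radius in Lemma 3.2.

Let $f_1,\dots,f_N$ be a maximal subset of $B_1$ with uniform distances greater than $\varepsilon$. Then $\mathcal N_K(\varepsilon)\le N$. Put $b=2r/\varepsilon$. The events $\{\|X-bf_i\|_\infty\le r\}$ are disjoint. By the Gaussian shift formula and symmetry, each has probability at least $e^{-b^2/2}\mathbb P(\|X\|_\infty\le r)$. Hence

$$\ln N\le b^2/2+C(1+\Phi_0(\delta)).$$

In general, truncate $K$ to a kernel $K'$ so that the omitted coefficients have sum at most $\varepsilon^2/4$. Since $|P_l|\le1$, we have $\mathcal N_K(\varepsilon)\le\mathcal N_{K'}(\varepsilon/2)$. Truncation does not increase $\Phi_0$, so the bound follows. □

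**Proof of Theorem 3.1.** We have $B_1\subset\mathcal E+B'$, where $B'$ is the unit ball for the kernel $\sum_{l\ge k}a_lP_l(x)P_l(y)$, and

$$\mathcal E=\Big\{\sum_{l<k}y_l\max\{\sqrt{\lambda_l},\varepsilon\}\,p_l:\ |y|\le1\Big\}.$$

Let $U$ be the $L^2(w)$ unit ball of the polynomials of degree less than $k$. Since $\varepsilon U\subset\mathcal E$, the usual volume argument covers $\mathcal E$ by at most $3^k\prod_{l<k}\max\{1,\sqrt{\lambda_l}/\varepsilon\}$ translates of $\varepsilon U$.

The set $U$ is the unit ball for the kernel $\sum_{l<k}h_lP_l(x)P_l(y)$. By Lemma 3.3 with $\delta=k$, and Lemma 2.1(c), it is covered by at most $e^{Ck}$ uniform balls of radius $1/2$.

By Lemma 3.3 with $\delta=k\varepsilon^2$, the set $B'$ is covered by at most $\exp(C(k+\Phi_k(k\varepsilon^2)))$ uniform balls of radius $\varepsilon/2$. Multiplying the three counts proves the theorem. □

**Proof of Corollary 3.1.** Put $\varepsilon=\eta/R$. If $\varepsilon^2\ge A_r$, then $\mathcal N_K(\varepsilon)=1$, because $\|f\|_\infty^2\le A_0$ on $B_1$. Otherwise put

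$$k=\big\lceil(A_r/\varepsilon^2)^{1/(r+2)}\big\rceil,\qquad x_l=\frac{(l+1)^ra_l}{k^{r+1}\varepsilon^2}.$$

Then $\sum_l x_l\le k$, and $\Phi_k(k\varepsilon^2)\le\sum_{l\ge k}x_l\le k$. Also $\lambda_l/\varepsilon^2\le x_l(k/(l+1))^{r+1}$, so

$$\sum_{l<k}\ln_+\frac{\lambda_l}{\varepsilon^2}\le\sum_{l<k}x_l+(r+1)\ln\frac{k^k}{k!}\le(r+2)k .$$

Theorem 3.1 now gives $\ln\mathcal N_K(\varepsilon)\le C_rk$. □

## 4. Mercer kernels with nonincreasing eigenvalues

For nonincreasing eigenvalues, the estimates of Sections 2 and 3 match.

**Theorem 4.1.** *Let $\mu\ge\nu>-1$ and $\mu>-1/2$. There are constants $c,C>0$, depending only on $\mu,\nu$, with the following property. For every kernel (1) with nonincreasing eigenvalues, and all $R,\eta>0$,*

$$\prod_{l\ge0}\max\Big\{1,\frac{cR\rho_l}{\eta}\Big\}\le\mathcal N\big(\overline{I_K(B_R)},\eta\big)\le\prod_{l\ge0}\max\Big\{1,\frac{CR\rho_l}{\eta}\Big\},$$

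*where $\rho_l$ is given by (2). In the Legendre case the constants are absolute, and*

$$\rho_l^2=\frac{a_l}{2l+1}+\frac1{(l+1)^2}\sum_{j>l}a_j .$$

In the two corollaries below, $\varepsilon\to0$ and $L=\ln(1/\varepsilon)$. Implied constants in them and in their proofs may depend on the kernel.

**Corollary 4.1.** (a) *If $a_l\asymp(l+1)^{-\alpha}$ with $\alpha>1$, then $\ln\mathcal N_K(\varepsilon)\asymp\varepsilon^{-2/(\alpha+\gamma)}$.*

(b) *If $a_l\asymp(l+1)^{-1}\ln^{-\beta}(l+2)$ with $\beta>1$, then*

$$\ln\mathcal N_K(\varepsilon)\asymp\begin{cases}\varepsilon^{-2/(\gamma+1)}L^{(\gamma-\beta)/(\gamma+1)},&\beta>\gamma,\\ \varepsilon^{-2/(\gamma+1)}L^{\gamma/(\gamma+1)},&\beta=\gamma,\\ \varepsilon^{-2/(\beta+1)},&\beta<\gamma.\end{cases}$$

*In the Legendre case this is $\varepsilon^{-1}L^{(1-\beta)/2}$.*

Part (a) recovers the known non-limiting order. In part (b), the eigenvalue volume bound $\sum_l\ln_+(\sqrt{\lambda_l}/\varepsilon)$ has order $\varepsilon^{-2/(\gamma+1)}L^{-\beta/(\gamma+1)}$. This is too small in all three cases, and by a power of $\varepsilon$ in the last.

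**Corollary 4.2.** *For the Legendre kernel with $a_l=q^l$, $0<q<1$,*

$$\ln\mathcal N_K(\varepsilon)=\frac{L^2-L\ln L}{\ln(1/q)}+O(L).$$

Expansions of this type for ellipsoids appear in [1]. Corollary 4.2 corrects [10, Corollary 2.1], which asserts a lower bound of order $\varepsilon^{-2/3}$ for this kernel. The hypothesis of [10, Theorem 2.1] is printed as $\lambda_{l-1}\le C'l^{-\alpha}$, whereas its proof uses the reverse inequality. With the inequality reversed, its lower bound of order $\varepsilon^{-2/\alpha}$ follows from Theorem 4.1.

**Proof of Theorem 4.1.** We prove the equivalent form (3). The quantity $\Phi_k(\delta)$ is finite, and it is nonincreasing in both $k$ and $\delta$. Hence $t_l$ and $\rho_l$ are nonincreasing and tend to $0$. The lower bound is Theorem 2.1 with $k=\#\{l:c\rho_l>\varepsilon\}$; it is trivial if this number is $0$.

For the upper bound let $k=\#\{l:\rho_l>\varepsilon\}$. The inequality $\Phi_1(t)\le1$ holds exactly when $\sum_{l\ge1}a_l\le t$. Thus $\rho_0^2=\sum_la_l$, and $k=0$ implies $\mathcal N_K(\varepsilon)=1$.

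Let $k\ge1$. Since $\rho_k\le\varepsilon$, we have $\lambda_k\le\varepsilon^2$ and $\Phi_{k+1}((k+1)\varepsilon^2)\le k+1$. Theorem 3.1, applied with $k+1$, gives a constant $C_1$ such that

$$\mathcal N_K(\varepsilon)\le e^{C_1k}\prod_{l<k}\frac{\rho_l}{\varepsilon}\le\prod_{l\ge0}\max\Big\{1,\frac{e^{C_1}\rho_l}{\varepsilon}\Big\}.\qquad\square$$

**Proof of Corollary 4.1.** Replacing $(a_l)$ by a comparable sequence gives an equivalent norm on $\mathcal H_K$. We may therefore take $\lambda_l=(l+1)^{-\alpha-\gamma}$ in (a) and $\lambda_l=(l+1)^{-1-\gamma}\ln^{-\beta}(l+2)$ in (b). Both sequences are decreasing.

In (a), the block sums decay geometrically, so $\Phi_{l+1}(\delta)=O(\varphi(l^{1-\alpha}/\delta))$. Hence $t_l=O(l^{-\alpha-\gamma})$ and $\rho_l^2\asymp l^{-\alpha-\gamma}$.

In (b), the $j$th block sum has order $j^{-\beta}$. Let $l$ be large, $j_0=\lfloor\log_2l\rfloor$, and $J=\delta^{-1/\beta}\ge j_0^2$. Splitting the sum at $J$ gives

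$$\Phi_{l+1}(\delta)\asymp\delta^{-1/\gamma}\sum_{j_0\le j\le J}j^{-\beta/\gamma}+J .$$

In the three cases this has order $l$ when $\delta$ equals, respectively,

$$l^{-\gamma}(\ln l)^{\gamma-\beta},\qquad l^{-\gamma}(\ln l)^\gamma,\qquad l^{-\beta}.$$

Each choice satisfies $J\ge j_0^2$ for large $l$. By Lemma 2.1(a), $t_l\asymp\delta/l$. This dominates $\lambda_l$, so $\rho_l^2\asymp\delta/l$.

Finally, if $\rho_l\asymp l^{-a}(\ln l)^b$ with $a>0$, then

$$\sum_l\ln_+\frac{\rho_l}\varepsilon=\int_\varepsilon^\infty\#\{l:\rho_l>u\}\,\frac{du}u\asymp(\varepsilon^{-1}L^b)^{1/a}.$$

Both parts now follow from (3). □

**Proof of Corollary 4.2.** Here $\rho_l^2\asymp q^l/(l+1)$. Put $b=\frac12\ln(1/q)$. The logarithm of each product in (3) has the form

$$\sum_l\max\big\{0,\ L-bl-\tfrac12\ln(l+1)+O(1)\big\}.$$

Only indices $l\le L/b+O(1)$ contribute. Over these indices, $\sum|\ln(l+1)-\ln L|=O(L)$. The sum therefore equals

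$$\sum_l\max\big\{0,\ L-\tfrac12\ln L-bl\big\}+O(L)=\frac{(L-\frac12\ln L)^2}{2b}+O(L),$$

which gives the stated expansion. □
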